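# Closing σ-Connection Graphs under Interventions: Quartic Size and Exponentially Many Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The σ-connection graphs of Forré and Mooij track the conditional independencies of non-linear cyclic causal models under marginalisation and conditioning. We determine the cost of adding interventions. On $n$ observed variables, every representation closed under all three operations needs $(1-o(1))\binom n4$ bits, whereas $O(n^2)$ bits suffice for d-separation. We construct such a representation, *guarded graphs*, whose size is asymptotically optimal within a factor $8/7$. We also show that one hidden selection variable makes feedback exponentially hard to detect. Independence tests then need $\Omega(3^{n/3})$ adaptive or $\Omega(2^n)$ non-adaptive experiments to find feedback that is identifiable, whereas $n$ experiments suffice without selection. Both lower bounds hold for contractive modular structural causal models.

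## 1 INTRODUCTION

Most experiments record only some variables of only some units. To combine such experiments one needs a description of the system that remains valid when variables are hidden, when the sample is selected, and when the experimenter intervenes.

For d-separation this is well understood. MC graphs [10] and ancestral graphs [13] are closed under marginalisation and conditioning. The d-connection graphs of [9] also admit interventions. All of them store a bounded amount of information per pair of variables. Hyperedges become necessary only for constraints beyond conditional independence [6].

Non-linear cyclic models can violate d-separation [14], and obey σ-separation instead [7, 3]. Forré and Mooij [8] introduced *σ-connection graphs (σ-CG)*, proved their closure under marginalisation and conditioning, and based a discovery algorithm on them. They noted that conditioning and intervention need not commute, and left aside an intervention operator for σ-CGs. They also listed selection bias as future work.

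Later work covers parts of this setting. Cycles with selection are treated for observational data in [17, 18]. Experiments with cycles are designed in [12, 16], without selection. Selection after an intervention is studied for acyclic graphs in [11]. We consider cycles, confounders and selection after the intervention together. Selection before the intervention is a different problem [4, 5].

Our first contribution is a class of *guarded graphs* that is closed under all three operations. It describes exactly the σ-separation patterns of graphs with any number of latent and selection nodes.

Our second contribution is a nearly matching lower bound (Table 1). It shows that no finite collection of edge types, equivalence relations or marked triples can make σ-CGs closed under interventions.

| Criterion | Operations on directed graphs | Bits for $n$ remaining variables |
|---|---|---|
| d | all three | $\Theta(n^2)$ [9] |
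| σ | marginalise, condition | $\Theta(n^2)$ [8] |
| σ | marginalise, intervene | $\Theta(n^2)$ [7, 3] |
| σ | condition, intervene | $(3+o(1))\binom n3$ (here) |
| σ | all three | between $(1-o(1))\binom n4$ and $(\frac87+o(1))\binom n4$ (here) |

*Table 1: Size of the smallest representation.*

Our third contribution limits every extension of the algorithm of [8] to selection bias. Any method that uses independence tests within each experiment needs exponentially many experiments to detect identifiable feedback.

Lastly, we realise the examples by actual causal models, so the lower bounds do not rest on any completeness conjecture for σ-separation.

## 2 THEORY

### 2.1 INTERVENTIONAL INDEPENDENCE MODELS

A *directed mixed graph (DMG)* has directed and bidirected edges between distinct nodes and may contain cycles. *Component* always means strongly connected component. The graph $G_{\mathrm{do}(I)}$ arises by deleting all edges with an arrowhead at a node of $I$.

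**Definition 2.1 (σ-separation, [7, 8]).** A walk is *$Z$-σ-open* if its endnodes are outside $Z$, its colliders are in $Z$, and each of its non-colliders in $Z$ points, on the walk, only to nodes of its own component. We write $x\perp^\sigma_G y\mid Z$ if no such walk joins $x$ and $y$.

**Definition 2.2 (Structures and their models).** A *structure* on $V$ is a DMG $G$ on $V\,\dot\cup\, L\,\dot\cup\, C$, with observed nodes $V$, latent nodes $L$ and selection nodes $C$. A *statement* is a tuple $(x,y,Z,I)$ with distinct $x,y\in V$, $Z\subseteq V\setminus\{x,y\}$ and $I\subseteq V$. The *model* of $G$ is
$$\mathcal I(G)=\{(x,y,Z,I):\ x\perp^\sigma_{G_{\mathrm{do}(I)}}y\mid Z\cup C\}.$$

Consider a modular structural causal model (mSCM) with causal graph $G$, and randomise the variables in $I$ independently. Then each statement in $\mathcal I(G)$ with this $I$ is a conditional independence [8, Theorem 2.14].

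**Example 2.3.** Let $V=\{x,y\}$ and $C=\{c\}$. Let $G$ be the cycle $x\to c\to y\to x$, and let $G'$ consist of $x\rightleftarrows y$ and $x\to c$. Conditioning on $c$ as in [8] gives the same σ-CG for both: $x\rightleftarrows y$ with an undirected self-loop at $x$. After $\mathrm{do}(x)$, however, $c$ separates $x$ from $y$ in $G$ but not in $G'$. So the conditioned σ-CG does not determine the model.

### 2.2 GUARDED GRAPHS

A conditioned non-collider lets a walk pass only while the edges by which the walk leaves it lie on cycles. Interventions can break these cycles. We record this dependence in the arrowheads.

An *end* over $V$ is a *tail* $t(v)$ or a *head* $h(p,v)$, with $p,v\in V$. Both sit *at* $v$. The node $p$ is the *guard*, and $h(v):=h(v,v)$ is a *plain* head. An *edge* is an unordered pair of ends, possibly equal. We abbreviate
$$p\to q=\{t(p),h(q)\},\qquad p-q=\{t(p),t(q)\},\qquad p\leftrightarrow q=\{h(p),h(q)\}.$$

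**Definition 2.4 (Guarded graph).** A *guarded graph* $\Gamma=(V,D,E)$ has a set of *arcs* $D\subseteq V\times V$ and a set of edges $E$. A node $p$ is *anchored* if $p-p\in E$. We require:

- **(G1)** If $p$ is not anchored, the edges containing $t(p)$ are exactly the edges $p\to q$ with $(p,q)\in D$.
- **(G2)** If $h(p,v)$ occurs in an edge and $p\ne v$, then $p$ is anchored and $(p,v)\in D$.

Components and ancestral relations of $\Gamma$ are those of $(V,D)$.

**Definition 2.5 (Separation in a guarded graph).** Fix $Z\subseteq V$.

1. A tail $t(v)$ is *usable* if $v\notin Z$. A head $h(p,v)$ is *usable* if $p$ and $v$ lie in the same component.
2. Two usable ends *meet* if they sit in the same component $S$, and either one of them is a tail or $S\cap Z\neq\emptyset$.
3. A *$Z$-chain* from $x$ to $y$ is a sequence
$$t(x)=\beta_0,\ \alpha_1,\beta_1,\ \dots,\ \alpha_m,\beta_m,\ \alpha_{m+1}=t(y),\qquad m\ge0,$$
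where $\{\alpha_i,\beta_i\}\in E$ for $1\le i\le m$, and the two ends of each *joint* $(\beta_i,\alpha_{i+1})$ meet.

We write $x\perp_\Gamma y\mid Z$ if there is no such chain.

A DMG is a guarded graph whose arcs are its directed edges. For DMGs this notion is σ-separation (Lemma A.1), in a form close to the segment formulation of [7].

**Remark 2.6.** Two facts will be used repeatedly.

- **(R1)** An end that meets a head meets every usable end of its component. Hence an edge that contains a head and has both ends in one component can be dropped from a chain.
- **(R2)** Suppose a component contains an anchored node $p$. Two usable ends in it either meet, or both meet $t(p)$. A joint between them can therefore be repaired by inserting $p-p$.

### 2.3 MARGINALISATION, CONDITIONING AND INTERVENTION

**Definition 2.7 (Operations).** The *intervened* graph $\Gamma_{\mathrm{do}(I)}$ is obtained by deleting all arcs into $I$ and all edges with a head at a node of $I$.

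To *marginalise* or *condition on* a node $w$, let $\mathrm{Pa}$ and $\mathrm{Ch}$ be its parents and children in $D$, other than $w$. Call $w$ *special* if it is being conditioned on or is anchored. Perform three steps.

1. Whenever $\{\alpha,\gamma\}$ and $\{\gamma',\beta\}$ are edges, possibly the same one, with $\gamma,\gamma'\in\{t(w),h(w)\}$, add $\{\alpha,\beta\}$ under the following condition. When marginalising, $\gamma$ or $\gamma'$ must be a tail. When conditioning, both must be heads. Repeat until nothing changes.
2. Replace each edge $\{\alpha,\beta\}$ by all edges formed from an heir of $\alpha$ and an heir of $\beta$, as listed below.
3. Delete $w$ and its arcs, and add the arcs $\mathrm{Pa}\times\mathrm{Ch}$.

| End | Heirs |
|---|---|
| not involving $w$ | itself |
| $h(w,q)$, $q\ne w$ | $h(p,q)$ for $p\in\mathrm{Pa}$ |
| $h(p,w)$, $p\neq w$ | $h(p,q)$ for $q\in\mathrm{Ch}$ |
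| $h(w)$, if $w$ is special | $h(p,q)$ for $(p,q)\in\mathrm{Pa}\times\mathrm{Ch}$ |
| $t(w)$, if $w$ is anchored and being marginalised | $h(p,q)$ for $(p,q)\in\mathrm{Pa}\times\mathrm{Ch}$ |
| $h(w)$ or $t(w)$ otherwise | none |

The result is denoted $\Gamma^w$ for marginalisation and $\Gamma_w$ for conditioning.

Step 1 is the rule of [9]. The heirs and the separate set of arcs are new.

**Theorem 2.8 (Closure).** *$\Gamma_{\mathrm{do}(I)}$, $\Gamma^w$ and $\Gamma_w$ are guarded graphs. Both operations at $w$ commute with $\mathrm{do}(I)$ for $w\notin I$. For $x,y,Z$ avoiding $w$,*
$$x\perp_{\Gamma^w}y\mid Z\iff x\perp_\Gamma y\mid Z,\qquad x\perp_{\Gamma_w}y\mid Z\iff x\perp_\Gamma y\mid Z\cup\{w\}.$$

Let $\mathcal I(\Gamma)$ be the set of statements with $x\perp_{\Gamma_{\mathrm{do}(I)}}y\mid Z$.

**Theorem 2.9 (Exactness).** *For every structure on $V$ there is a guarded graph on $V$ with the same model and the same ancestral relations on $V$, and conversely.*

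The proofs are in Sections A and B of the Supplementary Material.

### 2.4 THE SIZE OF A CLOSED REPRESENTATION

An edge with two guards involves four nodes. The next theorem shows that this cannot be avoided. Let $N(n)$ be the number of models of structures on $n$ given observed nodes. Let $N_0(n)$ count those of structures without latent nodes and bidirected edges.

**Theorem 2.10 (Size).**
$$\bigl(1-O(n^{-1/3})\bigr)\binom n4\ \le\ \log_2N(n)\ \le\ \frac87\binom n4+O(n^3),$$
$$\log_2N_0(n)=3\binom n3+O(n^2).$$

The lower bounds are proved in Section 4.1. The upper bounds come from an encoding of guarded graphs (Section C).

In any representation closed under the three operations, the object left after removing $L$ and $C$ determines $\mathcal I(G)$. There must therefore be at least $N(n)$ such objects. Finitely many relations of arity at most three give only $2^{O(n^3)}$.

**Corollary 2.11.** *No representation by a fixed finite list of relations of arity at most three on the observed nodes preserves σ-separation under marginalisation, conditioning and intervention.*

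As for ancestral graphs, the number of selection nodes is unrestricted here. If it is known to be small, one can keep these nodes and use $O((n+|C|)^2)$ bits. The lower bound of the next section needs only one of them.

## 3 ALGORITHMS

### 3.1 CAUSAL DISCOVERY UNDER SELECTION BIAS

The algorithm of [8] minimises, over causal graphs, the total weight of the violated input statements. With an unknown number of selection nodes this search space is infinite. Theorem 2.9 makes it finite without changing the answer.

**Corollary 3.1.** *For any weighted list of statements and any constraints on the ancestral relations within $V$, the minimum loss over all structures on $V$ equals the minimum over all guarded graphs on $V$.*

By Theorem 2.10, a Boolean encoding whose solutions cover all models needs $(1-o(1))\binom n4$ variables.

### 3.2 THE NUMBER OF EXPERIMENTS

A structure has *feedback* if two observed nodes lie in one component. Its feedback is *identifiable* if every structure with the same model has feedback, whatever its number of latent and selection nodes.

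An *experiment* $I$ returns all statements of $\mathcal I(G)$ with this $I$. A *feedback test* chooses experiments and then answers yes or no. With probability at least $2/3$ it must say no if $G$ is acyclic, and yes if $G$ has identifiable feedback. Nothing is required in other cases, so the $2^n$ possible experiments always suffice.

If $C=\emptyset$ is known, $n$ experiments suffice. Indeed, after $\mathrm{do}(v)$ the nodes σ-connected to $v$ given $\emptyset$ are its descendants.

**Theorem 3.2 (Detecting feedback).** *Let $n\ge12$. The following hold even if $G$ is known to have exactly one selection node.*

1. *Every adaptive, randomised feedback test performs at least $3^{\lfloor n/3\rfloor-2}-1$ experiments in expectation on some acyclic structure.*
2. *Every feedback test with a fixed list of experiments performs at least $2^{n-3}-O(n^3)$ of them.*

The proof is in Section 4.2. The theorem concerns the input used in [8, 9], namely independencies within each experiment. It does not cover comparisons of distributions across experiments.

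## 4 EXAMPLES

### 4.1 ONE BIT PER QUADRUPLE

**The lower bound for $N(n)$.** Put $k=\lfloor n^{1/3}\rfloor$. Reserve $\binom k2$ nodes $r_{ij}$, $1\le i<j\le k$. Order the other nodes linearly and cut them into $k$ consecutive blocks of nearly equal size. Let $D$ consist of

- the arcs $(u,v)$ for all ordered nodes $u<v$,
- the arcs from every node of block $j$ to $r_{ij}$,
- the arcs from $r_{ij}$ to every node of block $i$.

Anchor all nodes. For each quadruple $v_1<v_2<v_3<v_4$ in four distinct blocks $i_1<i_2<i_3<i_4$, choose freely whether to include the edge
$$\{h(v_1,v_2),\,h(v_3,v_4)\}.$$
There are no other edges. Every choice gives a guarded graph, and hence a structure by Theorem 2.9.

To read off the bit of one quadruple, intervene on all nodes except $v_1,\dots,v_4,r_{i_1i_2},r_{i_3i_4}$. The non-trivial components are then
$$\{v_1,v_2,r_{i_1i_2}\}\quad\text{and}\quad\{v_3,v_4,r_{i_3i_4}\}.$$
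They are distinct because no arc leads from the second to the first. Every other optional edge is deleted or has an unusable head. So $v_2$ and $v_4$ are connected given all other nodes exactly when this quadruple's edge is present.

Different choices thus have different models. The number of quadruples is $\binom n4-O(k^2n^3+n^4/k)$, as required. ∎

**The lower bound for $N_0(n)$.** All new nodes below are selection nodes. For each ordered pair $p\ne q$ in $V$, add a path $p\to c\to q$ with its own new node. For each pair $p<q$ and each $x\notin\{p,q\}$, choose freely whether to add two further new nodes with
$$p\to c'\to c\to q,\qquad x\to c.$$

Intervene on $V\setminus\{p,q\}$, and test $x$ against $q$ given all other nodes. If the gadget is present, its node $c$ lies in the component of $q$, so $x\to c$ forms a chain. If it is absent, every edge at $x$ ends in a singleton component where no other edge has two usable ends. No chain then reaches $q$. This gives $n\binom{n-1}2=3\binom n3$ independent bits. ∎

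### 4.2 A HIDDEN CYCLE

We prove Theorem 3.2 by hiding one term in a monotone function, an idea from Angluin's lower bound for membership queries [1].

**The structures.** Write $V=W\,\dot\cup\,\{x,y,s\}$ and $C=\{c\}$. Let $H$ be an undirected graph on $W\cup\{x,s\}$. The acyclic structure $G_H$ has the edges

- $v\to c$ for all $v\in V\setminus\{y\}$,
- $v\to s$ for all $v\in W\cup\{y\}$,
- $u\leftrightarrow v$ for all edges $uv$ of $H$.

Let $T\subseteq W$, $|T|\ge2$, contain an $H$-neighbour of $x$ and one of $s$. Obtain $G_{H,T}$ from $G_H$ by adding a directed cycle through exactly the nodes of $T$. Say that $F\subseteq W$ *links* if $H$ has an $x$–$s$ path with all inner nodes in $F$.

**Lemma 4.1.** *$G_H$ and $G_{H,T}$ agree on all statements except possibly those about $x$ and $y$ with $Z=W\cup\{s\}$ and $x,s\notin I$. For these, put $F=W\setminus I$. Then $x$ and $y$ are connected in $G_H$ iff $F$ links, and in $G_{H,T}$ iff $F$ links or $T\subseteq F$.*

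*Proof.* Any two nodes of $V\setminus\{y\}$ are connected through the collider $c$. If $s\in I$, then $y$ is isolated. Let $s\notin I$, so that $y$ is adjacent to $s$.

If $s\notin Z$, the walk $y\to s\to c\leftarrow v$ connects $y$ to any other node $v$. If $s\in Z$, use $y\to s\leftarrow v$ for $v\in W$. For $v=x$ use $y\to s\leftarrow w\to c\leftarrow x$ with $w\in W\setminus Z$.

Only the pair $x,y$ with $Z=W\cup\{s\}$ remains. The edges with usable ends are then $y\to s$, the dead end $x\to c$, and the surviving bidirected edges. If $x\in I$ there is no chain. Otherwise, when all components are singletons, a chain exists iff $F$ links. The only possible non-trivial component is $T$, in $G_{H,T}$ with $T\subseteq F$. It joins a bidirected edge from $x$ to one into $s$. ∎

For any structure on $V$, call $F\subseteq W$ *connecting* if $(x,y,W\cup\{s\},W\setminus F)\notin\mathcal I(G)$.

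**Lemma 4.2.** *If a structure has no feedback, there is $O\subseteq W$ such that every minimal connecting set with at least two elements has exactly two elements in $O$.*

*Proof.* Take a guarded graph from Theorem 2.9. Its components are singletons, so only plain heads are usable. In a shortest chain, each inner joint consists of two heads at a node of $F\cup\{s\}$.

Define an undirected graph $K$ on $V$ from those edges whose heads are plain and whose tails sit at $x$ or $y$. Then $F$ is connecting iff $K$ has an $x$–$y$ path with inner nodes in $F\cup\{s\}$. Join all neighbours of $s$ to each other and delete $s$. A minimal connecting set is now the interior of an induced $x$–$y$ path. Take for $O$ the nodes of $W$ adjacent to $x$ or $y$. ∎

**Proof of Theorem 3.2(1).** Let $k=\lfloor n/3\rfloor-1\ge3$. Let $H$ consist of $k$ internally disjoint $x$–$s$ paths with three inner nodes each, and isolated nodes. Let $T$ contain exactly two inner nodes of each path and nothing else. All but two of the $3^k$ choices contain neighbours of both $x$ and $s$. We use only those.

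The minimal connecting sets of $G_{H,T}$ are the $k$ triples and $T$. A set $O$ with two elements in each triple has at least $k\geq3$ elements in $T$. By Lemma 4.2, the feedback of $G_{H,T}$ is identifiable.

An experiment distinguishes $G_{H,T}$ from $G_H$ only if $F$ contains $T$ and no whole triple. Each experiment does so for at most one $T$.

Run the test on both structures with the same random bits. The runs agree until a distinguishing experiment occurs, while their probabilities of answering yes differ by at least $1/3$. So the run on $G_H$ performs such an experiment with probability at least $1/3$. Summing over $T$ gives at least $(3^k-2)/3$ experiments in expectation. ∎

**Proof of Theorem 3.2(2).** Take any $T\subsetneq W$ with $|T|\ge4$. Fix $t_0\in T$ and put $A=T\setminus\{t_0\}$ and $B=W\setminus T$. In $H$, join $x$ to all of $A$, all of $A$ to all of $B$, and $s$ to all of $B\cup\{t_0\}$.

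The minimal connecting sets of $G_{H,T}$ are $T$ and the pairs $\{a,b\}$ with $a\in A$, $b\in B$. A set $O$ as in Lemma 4.2 would contain $A$, and so at least three elements of $T$. The feedback is therefore identifiable.

Every proper superset of $T$ links. So only experiments with $W\setminus I=T$ distinguish $G_{H,T}$ from $G_H$. The list must contain one for each of the $2^{n-3}-O(n^3)$ sets $T$. ∎

### 4.3 CONSTRUCTING MSCMS FOR THE EXAMPLES

**Proposition 4.3.** *Each structure in Sections 4.1 and 4.2 is the causal graph of a contractive mSCM with real variables and the following property. Give intervened variables independent standard normal values, and condition on $X_C=0$. Then each statement used to read a bit in Section 4.1, and every statement in Section 4.2, is a conditional independence exactly when it is a σ-separation.*

The proof is in Section D. Thus the lower bounds of Theorems 2.10 and 3.2 also hold for the actual conditional independencies of mSCMs.

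## 5 CONCLUSION

The closure theorem of [8] extends to interventions, but only with relations on four variables at a time. Guarded graphs provide these relations and give an exact finite search space for discovery with cycles, confounders and post-interventional selection. In this setting, detecting feedback by independence tests takes exponentially many experiments.

We have determined the order of $\log_2N(n)$, but its leading constant only up to a factor $8/7$. We also leave open how many experiments are needed when distributions may be compared across experiments.

---

# SUPPLEMENTARY MATERIAL

## A GUARDED GRAPHS UNDER THE THREE OPERATIONS

**Lemma A.1.** *In a DMG there is a $Z$-chain from $x$ to $y$ iff there is a $Z$-σ-open walk from $x$ to $y$.*

*Proof.* Given an open walk, keep its edges between different components. Each kept tail sits at an endnode or at a non-collider pointing out of its component, so it is usable. If the walk enters and leaves a component through two heads, the stretch between them contains a collider, which is in $Z$. The kept edges therefore form a chain.

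Conversely, take a chain and fill each joint by a walk inside its component $S$.

- If the joint contains a tail, use a directed path from the node of the other end to the node of that tail.
- If it consists of two heads, use directed paths from both nodes to some $z\in S\cap Z$.

These paths may have length zero. The only colliders of the resulting walk are the nodes $z$. All inserted edges stay within a component, and all tails of the chain sit outside $Z$. So the walk is open. ∎

**Proof of Theorem 2.8.** Intervention clearly preserves (G1) and (G2). Let $\Gamma'$ be $\Gamma^w$ or $\Gamma_w$, and let $\bar E$ be the edge set after Step 1. Anchored nodes other than $w$ stay anchored.

*The axioms.* We first note:

$$\text{if } w \text{ is special, every } p\in\mathrm{Pa} \text{ is anchored in }\Gamma'.\tag{1}$$

Indeed, an unanchored $p$ has the edge $p\to w$ by (G1). Step 1 then produces $p-p$, from $p\to w\leftarrow p$ when conditioning and from $p\to w-w\leftarrow p$ when marginalising.

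By (G2), every heir of an end involving $w$ is a head $h(p,q)$ with $(p,q)\in\mathrm{Pa}\times\mathrm{Ch}$. If it comes from $h(p,w)$, then $p$ was anchored. Otherwise $w$ is special and (1) applies. This proves (G2) for $\Gamma'$.

Now let $p$ be unanchored in $\Gamma'$. If $p\notin\mathrm{Pa}$, neither its outgoing arcs nor the edges containing $t(p)$ change. If $p\in\mathrm{Pa}$, then $w$ is marginalised and unanchored by (1). By (G1) at $p$ and $w$, Step 1 adds exactly the edges $p\to q$, $q\in\mathrm{Ch}$, at $t(p)$. Step 2 removes $p\to w$. This proves (G1).

*Commutation.* Let $w\notin I$. The intervention leaves $\mathrm{Pa}$ and the anchors unchanged, and replaces $\mathrm{Ch}$ by $\mathrm{Ch}\setminus I$. An edge of $\bar E$ is composed of edges whose inner ends sit at $w$. These edges all survive the intervention exactly when the composed edge does. A head at a node of $I$ has heirs only at that node. Any other end loses exactly those heirs that are heads at $I$. Both orders thus give the same edges, and they give the same arcs.

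*Separation.* Put $Z^+=Z$ when marginalising and $Z^+=Z\cup\{w\}$ when conditioning. The ends $\gamma,\gamma'$ in Step 1 meet given $Z^+$. Hence $E$ and $\bar E$ connect the same pairs by $Z^+$-chains.

The components of $\Gamma'$ are those of $\Gamma$ with $w$ removed. Let $S$ be the component of $w$. For $(p,q)\in\mathrm{Pa}\times\mathrm{Ch}$,

$$h(p,q)\text{ is usable in }\Gamma'\iff p,q\in S.\tag{2}$$

*Case $S=\{w\}$.* By (2), no end involving $w$ has a usable heir. So a $Z$-chain in $\Gamma'$ is a $Z^+$-chain in $\bar E$. Conversely, among the ends involving $w$, only $t(w)$ and $h(w)$ can be usable. A joint at $w$ is therefore a pair allowed in Step 1. Composing the edges at all such joints gives a chain in $\Gamma'$.

*Case $S\neq\{w\}$.* Choose $p\in\mathrm{Pa}\cap S$ and $q\in\mathrm{Ch}\cap S$.

Take a chain in $\Gamma'$, and replace each edge by an edge of $\bar E$ from which it descends. By (2), this only replaces heads in $S$ by usable ends in $S$. By (R1) the result is a $Z^+$-chain.

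Conversely, take a $Z^+$-chain in $\bar E$. Suppose first that $w$ is special. Each end of the chain involving $w$ has a usable heir, obtained from $p$ or $q$ or both. Here we use that $t(w)$ cannot occur when conditioning. Substitute these heirs. By (1), $p$ is anchored in $\Gamma'$, so (R2) repairs the joints in $S\setminus\{w\}$.

Suppose now that $w$ is not special. Then $Z^+=Z$, no head $h(w,v)$ with $v\ne w$ occurs, and $w\to q\in E$. By Step 1, either of $t(w)$ and $h(w)$ may be exchanged for $h(q)$ in any edge of $\bar E$.

- If $p\in Z$ or $p$ is anchored, make this exchange for both. The joints in $S$ then meet, or are repaired by (R2).
- Otherwise $p\notin Z$ and $p\to w\in E$. Step 1 lets us exchange $t(w)$ for the usable tail $t(p)$. Do so, and exchange $h(w)$ for $h(q)$. All joints still meet.

Finally replace each remaining head $h(p',w)$ by its usable heir $h(p',q)$. This gives a $Z$-chain in $\Gamma'$. ∎

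## B REALISING GUARDED GRAPHS

**Proof of Theorem 2.9.** Given a structure, marginalise the nodes of $L$ and condition on those of $C$, in any order. The model is preserved by Lemma A.1 and Theorem 2.8. Step 3 preserves ancestral relations.

For the converse we build a structure $G$ from $\Gamma$, in the spirit of the canonical graph of [13]. All new nodes are distinct selection nodes.

1. For each arc $(p,q)$ with $p\neq q$, add $p\to q$ if $p$ is unanchored, and a path $p\to c\to q$ otherwise.
2. For each edge of $\Gamma$ without a tail at an unanchored node, give each of its two ends a *port*:
   - for $h(v)$, the node $v$;
   - for $t(v)$, a new node $c$ with $v\to c$;
   - for $h(p,v)$ with $p\ne v$, the node $c$ of a new path $p\to c'\to c\to v$.

   Join the two ports by a bidirected edge, unless they coincide.

By (G2), $G$ and $\Gamma$ have the same ancestral relations on $V$, also after any intervention. Fix $I$ and $Z$, and work in the intervened graphs. A new node on a path from $p$ to $q$ lies in the component of $p$ and $q$ if they share one. Every other new node is a singleton component. Every observed parent of a new node is anchored.

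Take a $Z$-chain in $\Gamma_{\mathrm{do}(I)}$, and drop edges $v\to v$ and $v\leftrightarrow v$ by (R1). Edges with a tail at an unanchored node are present in $G$ by (G1). Replace each other edge by the bidirected edge between its ports, extended by $v\to c$ at each tail. This is a $(Z\cup C)$-chain in $G_{\mathrm{do}(I)}$.

Conversely, take a shortest $(Z\cup C)$-chain in $G_{\mathrm{do}(I)}$. It has no tail at a new node. By (R1), it has no edge inside a component, and it never traverses a bidirected edge and immediately returns along it.

A joint at a new singleton component must therefore have one of two forms. Either it is $p\to c\leftarrow p$ with $p$ anchored, or it joins $v\to c$ to the bidirected edge at the port of a tail. In particular, the port of an unusable head is never visited.

Replace each piece $p\to c\leftarrow p$ by $p-p$. Replace each bidirected edge, together with its extensions at tails, by the edge of $\Gamma$ that it represents. All resulting ends are usable. A joint can now fail only if it relied on a new node in a non-trivial component. Such a component contains an anchored node, so (R2) repairs the joint. Lemma A.1 completes the proof. ∎

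## C THE UPPER BOUNDS

In a directed graph, a *split pair* is an unordered pair $\{e,f\}$ of disjoint two-element sets, each spanned by an arc, such that arcs do not run both from $e$ to $f$ and from $f$ to $e$.

**Lemma C.1.** *A directed graph on $n$ nodes has at most $\frac87\binom n4+O(n^3)$ split pairs.*

*Proof.* Delete self-loops and one arc of each two-cycle. This destroys no split pair. For a pair $P=\{u,v\}$, in some fixed order, and $w\notin P$, define $\phi_P(w)$ as follows.

- If $u,v$ are non-adjacent, it is $1$ if $w$ points to both, $-1$ if both point to $w$, and $0$ otherwise.
- If $u,v$ are adjacent, it is $\mathbf 1[w\text{ adjacent to }u]-\mathbf 1[w\text{ adjacent to }v]$.

Each pair $P$ in a four-element set $Q$ has the *term* $\phi_P(w)\phi_P(w')$, where $Q\setminus P=\{w,w'\}$. Let $A(Q)$ be the sum of the terms of non-adjacent pairs, and $B(Q)$ that of adjacent pairs. For each $P$,
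$$\sum_{\{w,w'\}}\phi_P(w)\phi_P(w')=\frac12\Bigl(\sum_w\phi_P(w)\Bigr)^2-\frac12\sum_w\phi_P(w)^2\ge-\frac n2.$$
So $\sum_QA(Q)$ and $\sum_QB(Q)$ are at least $-n^3$. Let $m(Q)$ count the split pairs with union $Q$. It suffices to prove
$$7m(Q)+6A(Q)+B(Q)\le8.\tag{3}$$

We use two observations.

(a) If a non-adjacent pair $\{u,v\}$ has term $+1$, then $m=0$. The nodes $u,v$ cannot be paired with each other, and both other pairings have arcs in both directions.

(b) Suppose $m\ge2$. Label $Q$ so that $\{12,34\}$ and $\{13,24\}$ are split pairs, with $1\to2\to4$ and $1\to3\to4$. The first excludes $3\to2$ and the second excludes $2\to3$. Hence $m=2$. The pair $\{2,3\}$ has term $-1$, and $\{1,4\}$ has term $0$. So $A=-1$.

By (a) and (b), $m=1$ implies $A\le 0$, and $m\ge1$ implies $7m+6A\le8$. Moreover, a non-zero term of $A$ requires a four-cycle in the undirected skeleton of $Q$. The possible skeletons give:

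| Skeleton of $Q$ | Bound on $7m+6A$ | $B$ |
|---|---|---|
| complete | $7$ | $0$ |
| complete minus an edge | $8$ | $0$ |
| four-cycle | $12$ | $-4$ |
| triangle with a pendant edge | $7$ | $1$ |
| path with three edges | $7$ | $-1$ |
| two disjoint edges | $7$ | $0$ |
| no perfect matching | $0$ | $\le3$ |

This proves (3). ∎

**Proof of the upper bounds in Theorem 2.10.** By Theorem 2.9 it suffices to encode the model of a guarded graph. After any intervention, a head $h(p,v)$ with $p\ne v$ is present and usable exactly when $p$ and $v$ share a component. Only that component matters for chains. We may therefore record the head as the unordered pair $\{p,v\}$.

The arcs take $n^2$ bits. The edges involving at most three nodes take $O(n^3)$ bits. Any other edge is recorded as $\{e,f\}$, with $e,f$ disjoint and each spanned by an arc, by (G2).

Suppose $\{e,f\}$ is not a split pair. Whenever both heads are usable, none of the four nodes is intervened on, and so all four lie in one component. By (R1) the edge is then never needed. One bit per split pair thus suffices, and Lemma C.1 gives the bound for $N(n)$.

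Without latent nodes and bidirected edges, every edge initially contains a tail. Conditioning preserves this: Step 1 only creates edges with two tails, and $t(w)$ has no heirs. The edges are then described by $n\binom n2+O(n^2)=3\binom n3+O(n^2)$ bits. ∎

## D MSCMS FOR THE LOWER BOUNDS

**Proof of Proposition 4.3.** For the guarded graphs of Section 4.1 we use the structures of Section B. So $L=\emptyset$ in all cases.

*The models.* Attach an independent latent variable to each bidirected edge, and consider equations
$$X_v=g_v(X_{\mathrm{Pa}(v)},U_v)+E_v,\qquad v\in V\cup C.$$
The $E_v$ are independent and standard normal. The vector $U_v$ collects the latent variables at $v$, whose coordinates are independent uniform signs or standard normals. Each $g_v$ is smooth, is bounded or linear, and is $\frac12$-Lipschitz in $X$ for the maximum norm. An intervention replaces $g_v$ by $0$.

Mechanisms that are contractions on every loop, for all values of the loop's outside parents, define an mSCM [8, Theorem 4.1]. This applies here. With $\varphi$ the standard normal density, the joint density is
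$$p(\mathbf x)=\mathbb E_U\Bigl[\det(\mathrm{Id}-\partial_{\mathbf x}g)\prod_v\varphi\bigl(x_v-g_v(\mathbf x,U)\bigr)\Bigr].\tag{4}$$
It is positive and continuous with Gaussian tails, so its marginals are continuous. Independence of $X_u$ and $X_v$ given $X_Z$ and $X_C=0$ therefore means that
$$p(x_u,x_v,x_Z,0)\,p(x_Z,0)-p(x_u,x_Z,0)\,p(x_v,x_Z,0)\tag{5}$$
vanishes identically. Every σ-separation implies this, by [8, Theorem 2.14] and continuity. It remains to produce the dependencies.

*Combining witnesses.* We use the mixing idea of [2]. Let $M_1,\dots,M_r$ be models as above on the same graph. Give each bidirected edge independent copies of its $r$ latent variables. Let each node draw a private index in $\{1,\dots,r\}$ with law $\lambda$, and use the corresponding mechanism.

This is again a contractive mSCM on that graph. Its density is a finite mixture of densities (4), with weights polynomial in $\lambda$. If some $M_j$ has a given dependence, then (5) at a suitable point is a polynomial in $\lambda$ that is non-zero at a vertex of the simplex. It is then non-zero for almost every $\lambda$. There are finitely many statements, so it suffices to find a separate witness for each required dependence.

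*Witnesses on cycles.* As in [14], the determinant creates the dependence. On a chosen directed cycle $K$, with $v^-$ the predecessor of $v$, put
$$g_v=\tfrac14\,\xi_v\sin X_{v^-},$$
where $\xi_v=1$ unless stated otherwise. All unspecified mechanisms are $0$. Suppose all nodes of $K$ have value $0$, except possibly one node $b$ whose successor has $\xi=1$. Then $K$ contributes to (4) the factor
$$f(x_b)\Bigl(1-4^{-|K|}\cos x_b\prod_{v\in K}\xi_v\Bigr),$$
with $f>0$ independent of the $\xi_v$. In each case below, set all variables except the tested pair to $0$. We omit positive factors that depend on only one variable of the pair.

1. *A quadruple in Section 4.1.* Take the two seven-node cycles through the two ports and the nodes $r_{i_1i_2}$, $r_{i_3i_4}$. At both ports let $\xi$ be the sign attached to their bidirected edge. The density is proportional to
$$1+4^{-14}\cos x_{v_2}\cos x_{v_4}.$$

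2. *A triple in Section 4.1.* Take the five-node cycle formed by the gadget and the path from $q$ back to $p$. Put $\xi_c=\sin X_x$ at the child $c$ of $x$ in the gadget. The density is proportional to
$$1-4^{-5}\sin x_x\cos x_q.$$

3. *The additional connections of $G_{H,T}$.* Here $T\subseteq F$ and $F$ does not link. Choose $a,a'\in T$ with $x\leftrightarrow a$ and $a'\leftrightarrow s$. Then $a\ne a'$. Let $U,U'$ be the signs on these edges. Use the cycle on $T$, with $\xi_a=U$, $\xi_{a'}=U'$, $g_x=U$ and $g_s=U'+\frac14\sin X_y$. The density is proportional to
$$1+4^{-|T|}\tanh(x_x)\tanh\bigl(\tfrac14\sin x_y\bigr).$$

Each expression has the form $1+\varepsilon f_1f_2$, where $\varepsilon\neq0$ and $f_1,f_2$ are non-constant functions of different variables. Such a function does not factorise, so (5) does not vanish identically.

*The remaining witnesses.* By Lemma 4.1, all other connections in Section 4.2 are d-connections in an intervened copy of the acyclic subgraph $G_H$. Write its latent variables as nodes. Almost every linear Gaussian model on a directed acyclic graph is faithful [15]. Rescaling the variables gives a faithful model with unit noise variances. The relevant covariance minors are then non-zero polynomials in the edge coefficients, so these coefficients can also be chosen arbitrarily small. Gaussian conditional dependence does not depend on the conditioning values, and hence holds at $X_C=0$. ∎
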